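# Tuning parameter calibration for personalized prediction with arbitrary estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-validation can tune any estimator, but it targets the average patient. Schemes that target an individual patient typically need linear estimators or analytic error bounds. We introduce a personalized scheme that needs neither: it only refits the estimators on perturbed outcomes. For arbitrary estimators, designs, and dimensions, it satisfies a finite-sample oracle inequality with leading constant one, and the oracle's noise variance exceeds the true one by a factor $1+\varepsilon^2$ that can be arbitrarily close to one. We also determine the exact cost of such a guarantee. For $m$ tuning parameters, failure probability $\delta$, and $\varepsilon\le1$, the oracle's error must be measured at tail level $\delta(\delta/m)^{(1+o(1))/\varepsilon^2}$, and $(m/\delta)^{(1+o(1))/\varepsilon^2}$ refits are needed. Our scheme attains both limits. Without added noise, no such guarantee exists unless the oracle is restricted to a vanishing fraction of the patients.

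**Keywords:** personalized prediction, tuning parameter calibration, adaptive validation, Lepski's method, oracle inequality.

## 1. Introduction

A clinical prediction is made for one person. It is often computed from high-dimensional genomic data by ridge regression, the lasso, boosting, or a neural network, and each of these methods has a tuning parameter. The value that suits one patient can be a poor choice for another.

Cross-validation owes its standing to its generality. It treats the estimators as black boxes, and it competes with an oracle that is trained on slightly fewer data [22]. Its criterion is an average over patients, however. For one new patient, there are no held-out outcomes to validate against.

Hellton and Hjort [9] proposed to tune ridge regression patient by patient, and Tripuraneni and Mackey [21] showed that estimators tuned for the average can be badly biased at single test points. Huang, Düren, Hellton, and Lederer [10] posed the personalized calibration problem for general regularized estimators. They proved a bound with factor 3 for a variant of ridge regression under orthonormal design. Their scheme descends from Lepski's method [15, 8, 7] and from adaptive validation [5], which compare estimators with each other rather than with held-out data. Such comparisons need the size of each estimator's stochastic error. This size is usually derived from theory for the estimator at hand [5], taken as an input [20], or bootstrapped for linear estimators [4, 19]. For a nonlinear estimator in high dimensions, it depends on the unknown regression vector, and the bootstrap need not be consistent.

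In this paper, we show that personalized calibration is possible for *every* family of estimators, and we determine what it costs. We refit the tuning parameter path on copies of the outcomes that carry some extra noise, record the range of the patient's predictions at each tuning parameter, and combine these ranges. The result satisfies an oracle inequality with constant one. We then prove that each feature of the oracle is necessary, and that both the statistical and the computational exponent of the scheme are optimal. To our knowledge, this oracle inequality and the matching lower bounds are new.

Several ingredients come from earlier work. Added noise has been used to estimate average prediction errors [3, 18]. Ranges of estimates from disjoint batches form the HulC confidence intervals [14], and intervals are intersected along a path in [8]. Our coverage lemma is a version of Gaussian inequalities of Borell [2] and of Isaksson and Mossel [12]. Its exponent also appears in non-interactive correlation distillation [16].

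Section 2 states the problem. Section 3 contains the scheme, its guarantee, and its statistical optimality. Section 4 treats the computational cost, and Section 5 covers categorical outcomes and groups of patients. Section 6 concludes. All proofs are in the Appendix.

## 2. Problem Setup

We observe
$$y=X\beta^*+u,$$
with outcomes $y\in\mathbb R^n$, a fixed design $X\in\mathbb R^{n\times p}$, and noise $u$. There are no conditions on $n$, $p$, $X$, or $\beta^*$. For a patient with covariates $z\in\mathbb R^p$, the target is $\theta:=z^\top\beta^*$.

We are given $m\ge2$ estimators $\hat\beta[r_1],\dots,\hat\beta[r_m]$, listed from the least to the most regularized. The leading example is
$$\hat\beta[r](y)\in\operatorname*{arg\,min}_{\beta\in\mathbb R^p}\big\{\|y-X\beta\|_2^2+r f[\beta]\big\}$$
with $r_1<\dots<r_m$ and any penalty $f$, convex or not. Our results hold for arbitrary Borel functions of the outcomes, listed in any fixed order. We write
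$$T_j(w):=z^\top\hat\beta[r_j](w)$$
for the patient's prediction when the $j$th estimator is fitted to the outcome vector $w$. The goal is to predict $\theta$ as well as the tuning parameter that is best for this patient.

**Noise condition.** We know a number $\sigma>0$ such that $u=H(G)$ for a standard Gaussian vector $G$ and some $\sigma$-Lipschitz map $H$.

The map $H$ need not be known. For instance, the condition holds for Gaussian noise with any covariance matrix $\Sigma\preceq\sigma^2I$. Appendix B covers independent sub-Gaussian noise, and Section 5.1 dispenses with $\sigma$ for categorical outcomes.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi:=1-\Phi$.

## 3. Methodology

Fix $\varepsilon>0$ and put $\kappa:=\sqrt{1+\varepsilon^2}$. Draw independent vectors $g^1,\dots,g^B\sim\mathcal N[0,I_n]$, independently of the data, and form the perturbed outcomes
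$$y^\ell:=y+\varepsilon\sigma g^\ell,\qquad \ell=1,\dots,B.$$
We abbreviate $\tilde y:=y^1$. If $u\sim\mathcal N[0,\sigma^2I]$, then $\tilde y$ follows the original model with noise variance $(1+\varepsilon^2)\sigma^2$.

All copies share the same noise $u$. Still, they are unlikely to miss any set that a fresh experiment would hit with fair probability.

**Lemma 3.1 (Perturbed outcomes hit every likely set).** *Let $\gamma\in(0,1/2]$, $q_\gamma:=\Phi^{-1}(1-\gamma)$, and $Z\sim\mathcal N[0,1]$. Every Borel set $A$ with $\mathbb P\{\tilde y\in A\}\ge\gamma$ satisfies*
$$\mathbb P\{y^1,\dots,y^B\notin A\}\le\nu[B,\varepsilon,\gamma]:=\mathbb E\Big[\Phi\Big(\frac{Z+\kappa q_\gamma}{\varepsilon}\Big)^B\Big].$$
*In particular, $\nu[B,1,1/2]=1/(B+1)$.*

The bound involves neither the dimension nor the shape of $A$, which is why the estimators can be arbitrary. Since arbitrary estimators need not have moments, we describe them by quantiles. We fix $\gamma\in(0,1/2]$ from now on.

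**Definition 3.1 (Oracle error for personalized prediction).** The *error* of the $j$th estimator at tail level $\eta\in(0,1)$ is
$$e_j[\eta]:=\min\big\{x\ge0:\ \mathbb P\{|T_j(\tilde y)-\theta|>x\}\le\eta\big\},$$
and its *bias* is
$$b_j:=\min\big\{x\ge0:\ \mathbb P\{T_j(\tilde y)\le\theta+x\}\ge\gamma\ \text{ and }\ \mathbb P\{T_j(\tilde y)\ge\theta-x\}\ge\gamma\big\}.$$
The *oracle error* is
$$\mathcal E[\eta]:=\min_{1\le j\le m}\ \max\big\{e_j[\eta],\,b_1,\dots,b_{j-1}\big\}.$$

The oracle pays for the error of its choice and for the biases of the less regularized estimators, but not for their variability. For $\gamma=1/4$, say, $b_j$ is zero whenever $\theta$ lies between the quartiles of the $j$th prediction. Moreover, $b_j\le e_j[\eta]$ for $\eta\le1/2$. Hence, if the bias is nondecreasing along the path, then $\mathcal E[\eta]=\min_je_j[\eta]$, the error of the patient's best tuning parameter.

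**Definition 3.2 (PRV: personalized range validation).** Let
$$I_j:=\Big[\min_{\ell\le B}T_j(y^\ell),\ \max_{\ell\le B}T_j(y^\ell)\Big],$$
and let $\Pi_j$ map a real number to the closest point of $I_j$. Given any starting value $\hat\theta_0$, the PRV prediction is
$$\hat\theta:=\Pi_1\circ\Pi_2\circ\dots\circ\Pi_m(\hat\theta_0).$$

If $\hat\theta_0=T_m(y^1)$, then $\hat\theta$ is one of the computed predictions $T_j(y^\ell)$, so that PRV selects a tuning parameter and a fit. One can also start from the cross-validated prediction, which is then kept whenever it lies in all the ranges.

**Theorem 3.1 (Oracle inequality for arbitrary estimators).** *Under the noise condition, for every design, patient, family of estimators, and $\eta\in(0,1)$,*
$$\mathbb P\big\{|\hat\theta-\theta|>\mathcal E[\eta]\big\}\le B\eta+2(m-1)\,\nu[B,\varepsilon,\gamma].$$
*Given $\delta\in(0,1)$, the right-hand side is at most $\delta$ for*
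$$B=\Bigg\lceil\frac{\log(8m/\delta)}{\bar\Phi\big((\sqrt{2\log(4m/\delta)}+\kappa q_\gamma)/\varepsilon\big)}\Bigg\rceil,\qquad\eta=\frac{\delta}{2B}.\tag{3.1}$$
*For fixed $\varepsilon$ and $\gamma$, this choice satisfies $B=(m/\delta)^{(1+o(1))/\varepsilon^2}$ as $m/\delta\to\infty$.*

The following special case has the familiar form of a bias–variance trade-off.

**Example 3.1 (Fluctuations of unknown size).** Take $\varepsilon=1$, $\gamma=1/2$, $B=\lfloor4m/\delta\rfloor$, and $\eta=\delta^2/(8m)$. Suppose that $T_j(\tilde y)-\theta$ has median $\Delta_j$ and deviates from it by more than $v_jx$ with probability at most $2\exp(-x^2/2)$, for all $x>0$. Then, with probability at least $1-\delta$,
$$|\hat\theta-\theta|\le\min_j\Big\{\max_{i\le j}|\Delta_i|+v_j\sqrt{2\log(16m/\delta^2)}\Big\}.$$
For ridge regression with $u\sim\mathcal N[0,\sigma^2I]$ and any design, one can take $v_j=\sqrt2\,\sigma\|X(X^\top X+r_jI)^{-1}z\|_2$. For the lasso, the best $v_j$ depends on $\beta^*$. Lepski's method needs the $v_j$ as inputs, while PRV does not.

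We now show that the theorem cannot be improved in any of its main features. In all lower bounds, $u\sim\mathcal N[0,\sigma^2I]$ and $\delta\le1/20$, and predictors may be randomized. We ask only for the weaker guarantee
$$\mathbb P\big\{|\hat\theta-\theta|\le C\,\mathcal E[\eta]\big\}\ge1-\delta\quad\text{for all }\beta^*,\tag{3.2}$$
with some finite constant $C$.

**Lemma 3.2 (The bias terms and the noise scale are needed).** *Let $n=p=1$ and $X=z=1$.*

1. *If a single term $b_i$ is deleted from a single maximum in Definition 3.1, then there is a family of estimators for which no predictor satisfies (3.2).*
2. *There is a family of estimators for which no single predictor satisfies (3.2) for all $\sigma>0$.*

The tail level is more delicate. Call $\eta$ *attainable* if every design, patient, and family of $m$ estimators admits a constant $C$ and a predictor that satisfy (3.2). This predictor may know $\sigma$ and the estimators completely, and it may use unlimited computation. Let $\eta^*$ be the supremum of the attainable levels.

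**Theorem 3.2 (Exact statistical cost).** *Fix $\varepsilon\in(0,1]$. As $m/\delta\to\infty$,*
$$\eta^*=\delta\,\Big(\frac\delta m\Big)^{(1+o(1))/\varepsilon^2}.$$
*PRV attains this level with $C=1$, and the matching impossibility already holds for the identity design.*

One might hope to avoid the added noise, or to hold out some patients instead, as cross-validation does. Both are impossible.

**Theorem 3.3 (Subsampling cannot replace perturbation).** *Let $\rho\in(0,1]$. In Definition 3.1, replace $\tilde y$ by the unperturbed data of a random subsample that retains each patient independently with probability $\rho$. If*
$$(m-1)\,2^{-1/\rho}>8\delta,$$
*then no level $\eta>0$ is attainable. In particular, no level is attainable for the oracle that uses the original data, where $\rho=1$.*

For large $m/\delta$, a subsampling oracle can therefore keep at most a fraction of about $1/\log_2(m/\delta)$ of the patients. The oracle of Theorem 3.1 keeps the fraction $1/(1+\varepsilon^2)$ of the Fisher information, whatever $m$ and $\delta$ are.

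## 4. Algorithm and Computational Analysis

### 4.1. Algorithm

PRV can be wrapped around any existing solver.

*Step 1:* Generate the perturbed outcomes $y^1,\dots,y^B$.

*Step 2:* Fit the tuning parameter path to each of them.

*Step 3:* For the patient $z$, compute the ranges $I_1,\dots,I_m$.

*Step 4:* Start at $\hat\theta_0$, and for $j=m,\dots,1$, move to the closest point of $I_j$.

The first two steps can run in parallel and do not involve the patient. Each new patient then costs $mB$ inner products. Replacing $\delta$ by $\delta/N$ gives the guarantee for $N$ patients simultaneously, each with an individual oracle. For one patient, $m=20$, and $\delta=0.05$, Example 3.1 uses $1600$ paths.

### 4.2. The number of refits

This is far more than cross-validation needs, but it is unavoidable. A *black-box scheme with $B$ refits* knows $X$, $z$, $\sigma$, and $y$. It learns about the estimators only by evaluating the whole path at $B$ outcome vectors, which it may choose freely, adaptively, and at random.

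**Theorem 4.1 (Exact computational cost).** *Fix $\varepsilon>0$. Suppose that a black-box scheme with $B$ refits satisfies (3.2), for some $\eta>0$ and $C<\infty$, for all dimensions, designs, patients, and families of $m$ estimators. Then, as $m/\delta\to\infty$,*
$$B\ge(m/\delta)^{(1-o(1))/\varepsilon^2}.$$

Thus, the single choice (3.1) is optimal in both exponents.

## 5. Application to categorical outcomes and groups of patients

### 5.1. Categorical outcomes

Many clinical outcomes are binary or graded on a finite scale. For such outcomes, nothing about the noise needs to be known. Generate each $y^\ell$ by passing the entries of $y$ independently through a transition matrix whose entries are all at least $\alpha\in(0,1/2]$. For binary outcomes, one flips each label with probability $\alpha$. The target $\theta$ can be any real number, such as the patient's risk of a complication, and the $T_j$ can be any real-valued predictions.

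**Theorem 5.1 (Calibration without knowledge of the noise).** *Let $y_1,\dots,y_n$ be independent, with arbitrary distributions on a finite set. With Definitions 3.1 and 3.2 applied to these perturbations,*
$$\mathbb P\big\{|\hat\theta-\theta|>\mathcal E[\eta]\big\}\le B\eta+2(m-1)\,\gamma^{-1}B^{-\alpha/2}.$$

### 5.2. Groups of patients

Let $\|\cdot\|$ be any seminorm on $\mathbb R^p$. Examples are the root mean squared prediction over a target population, the largest absolute prediction over a bounded set of patients, and the sup-norm treated in [5].

Define $e_j[\eta]$ as before, with the loss $\|\hat\beta[r_j](\tilde y)-\beta^*\|$. Let $s_j$ be a median of the distance between two independent realizations of $\hat\beta[r_j](\tilde y)$, and define $\mathcal E[\eta]$ with
$$b_j:=\max\{e_j[1/2]-s_j,\,0\}.$$
For linear estimators and Gaussian noise, $b_j$ is at most the seminorm of the usual bias.

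Put $k:=\lceil\pi/(2\arccos\kappa^{-2})\rceil$ and $\tilde\beta_j:=\hat\beta[r_j](y^1)$. Let $R_j$ be $k+1$ times the diameter of $\{\hat\beta[r_j](y^\ell):\ell\le B\}$. In the spirit of [7], select an index $\hat\jmath$ that minimizes
$$V_j:=\max\Big\{R_j,\ \max_{i<j}\big(\|\tilde\beta_i-\tilde\beta_j\|-R_i\big)\Big\},\qquad V_1:=R_1.$$

**Theorem 5.2 (Arbitrary estimators and arbitrary seminorms).** *If $u\sim\mathcal N[0,\sigma^2I]$ and $B$ is even, then*
$$\|\tilde\beta_{\hat\jmath}-\beta^*\|\le(4k+5)\,\mathcal E[\eta]$$
*except with probability at most*
$$B\eta+(m-1)\Big(\nu\big[B,\varepsilon,\tfrac12\big]+\nu\big[\tfrac B2,\tfrac{\varepsilon}{\sqrt2},\tfrac1{2k}\big]\Big).$$

For $\varepsilon=1$, the factor is $13$. Neither the factor nor the probability depends on the dimension or the seminorm.

## 6. Conclusion

Personalized calibration needs no theory for the estimator being tuned. Refits on perturbed outcomes give an oracle inequality with constant one (Theorem 3.1), at the optimal tail level (Theorem 3.2) and with the optimal number of refits (Theorem 4.1).

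The lower bounds concern guarantees that hold for all estimators, and special families such as linear estimators can be tuned more cheaply. We do not claim that the constants and exponents in Section 5 are optimal, and we have not studied the scheme empirically.

## Appendix A. Proofs

We use the standard bounds $\bar\Phi(x)\le\min\{1/2,1/x\}\exp(-x^2/2)$ and $\log(1/\bar\Phi(x))=x^2/2+O(\log(2+x))$ for $x\ge0$. In the lower bounds, $M:=m-1$, and $\sigma=1$ unless stated otherwise.

### A.1. Proof of Lemma 3.1

Let $q(w):=\mathbb P\{w+\varepsilon\sigma g^1\notin A\}$. The probability in question is $\mathbb E[q(y)^B]$, and $\mathbb E[q(y)]\le1-\gamma$. The claim is trivial if $A^c$ is a Lebesgue null set. Otherwise, $0<q<1$ everywhere.

The Neyman–Pearson lemma gives
$$q(w')\le\Phi\big(\Phi^{-1}(q(w))+\|w-w'\|_2/(\varepsilon\sigma)\big),$$
as in randomized smoothing [6]. Hence, $W:=\varepsilon\,\Phi^{-1}(q(y))$ is a 1-Lipschitz function of $G$. For such a function, the Gaussian isoperimetric inequality [1] states that
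$$\mathbb P\{W\le w+t\}\ge\Phi\big(\Phi^{-1}(\mathbb P\{W\le w\})+t\big)\qquad(w\in\mathbb R,\ t\ge0).$$
Therefore, $\psi(x):=\inf\{w:\mathbb P\{W\le w\}\ge\Phi(x)\}$ is nondecreasing and 1-Lipschitz, and $\psi(Z)$ has the law of $W$.

Put $U:=\Phi(\psi(Z)/\varepsilon)$ and $V:=\Phi((Z+\kappa q_\gamma)/\varepsilon)$. Then $U$ has the law of $q(y)$, and $\mathbb EV=\Phi(q_\gamma)=1-\gamma\ge\mathbb EU$.

The function $x+\kappa q_\gamma-\psi(x)$ is continuous and nondecreasing. So there is an $x_0\in[-\infty,\infty]$ such that it is nonpositive to the left of $x_0$ and nonnegative to the right. Let $v_0:=\Phi((x_0+\kappa q_\gamma)/\varepsilon)$. Then $V\le U\le v_0$ on $\{Z<x_0\}$, and $v_0\le U\le V$ on $\{Z>x_0\}$. In both cases,
$$V^B-U^B\ge Bv_0^{B-1}(V-U).$$
Taking expectations yields $\mathbb EU^B\le\mathbb EV^B$. For $\varepsilon=1$ and $\gamma=1/2$, the variable $V$ is uniform on $[0,1]$, so that $\mathbb EV^B=1/(B+1)$. ∎

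### A.2. Proof of Theorem 3.1

Let $j$ attain the minimum in Definition 3.1, and let $J:=[\theta-\mathcal E[\eta],\theta+\mathcal E[\eta]]$. Both are deterministic.

**The ranges.** Each $T_j(y^\ell)$ lies outside $J$ with probability at most $\eta$. Hence, $I_j\subset J$ except with probability $B\eta$.

For $i<j$, both $\{T_i\le\theta+\mathcal E[\eta]\}$ and $\{T_i\ge\theta-\mathcal E[\eta]\}$ contain $\tilde y$ with probability at least $\gamma$. By Lemma 3.1, each of these two sets contains some $y^\ell$, except with total probability $2\nu[B,\varepsilon,\gamma]$. In that case, $I_i$ meets $J$.

**The projections.** Suppose that all these events occur. The value after applying $\Pi_j$ lies in $J$. The projection onto an interval that meets $J$ maps $J$ into itself. Hence, $\hat\theta\in J$.

**The choice of $B$.** Splitting according to whether $Z>\tau$ gives
$$\nu[B,\varepsilon,\gamma]\le\bar\Phi(\tau)+\exp\big\{-B\,\bar\Phi((\tau+\kappa q_\gamma)/\varepsilon)\big\}.$$
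For $\tau=\sqrt{2\log(4m/\delta)}$ and $B$ as in (3.1), both terms are at most $\delta/(8m)$. The total failure probability is then at most $\delta$. Finally, $\log B=(1+o(1))\tau^2/(2\varepsilon^2)$. ∎

Example 3.1 follows from $\nu[B,1,1/2]\le\delta/(4m)$, $b_j\le|\Delta_j|$, and $e_j[\eta]\le|\Delta_j|+v_j\sqrt{2\log(2/\eta)}$.

### A.3. Proof of Lemma 3.2

For the first claim, suppose that $b_i$ is deleted from the $j$th maximum, where $i<j$. Take $T_i\equiv0$, $T_j\equiv1$, and $T_l(w)=w$ for all other $l$; these other estimators have $b_l=0$. The $i$th maximum vanishes for $\beta^*=0$, and the modified $j$th maximum vanishes for $\beta^*=1$. A predictor satisfying (3.2) would thus distinguish $\mathcal N[0,1]$ from $\mathcal N[1,1]$ with both error probabilities at most $\delta$. But the total variation distance between these laws is less than $1/2$.

For the second claim, take $T_1(w)=w$ and $T_2\equiv\dots\equiv T_m\equiv0$. For $\beta^*=0$ and $\sigma=1$, the oracle error is zero. Hence, $\mathbb P\{\hat\theta=0\}\ge1-\delta$ when $y\sim\mathcal N[0,1]$. The same law of $y$ arises when $\sigma<1$ and $\beta^*\sim\mathcal N[0,1-\sigma^2]$. In that case, $\mathcal E[\eta]\le e_1[\eta]=c\sigma$ with $c$ independent of $\sigma$. So (3.2) implies $\mathbb P\{|\beta^*|\le Cc\sigma\}\ge1-2\delta$, which fails as $\sigma\to0$. ∎

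### A.4. Two tools for the lower bounds

**Lemma A.1 (Many rare causes of failure).** *Let $E_1,\dots,E_M$ be independent events, each of probability $\omega>0$. Let $F$ be an event with $\mathbb P(F\cap E_i)\ge\omega/2$ for all $i$ and $\mathbb P(F)\le\delta'<1/8$. Then $M\omega<8\delta'$.*

*Proof.* Let $S:=\sum_i\mathbf 1_{E_i}$. By the Cauchy–Schwarz inequality,
$$(M\omega/2)^2\le(\mathbb E[S\mathbf 1_F])^2\le\delta'\,\mathbb ES^2\le\delta'(M\omega+M^2\omega^2).$$
Hence, $M\omega\le4\delta'/(1-4\delta')<8\delta'$. ∎

In the next lemma, the *oracle's version* of a data vector is its perturbation (for Theorem 3.2) or its subsample (for Theorem 3.3).

**Lemma A.2 (Reduction to detection).** *Let $\mathcal M\subset\mathbb R^D$ be finite, and let $z_0$ satisfy $z_0^\top\mu=1$ for all $\mu\in\mathcal M$. Suppose that the oracle's version of an $\mathcal N[\mu,I]$ vector falls into a set $A$ with probability $1/2$ for every $\mu\in\mathcal M$, and with probability $\eta_0$ for $\mu=0$. Let $Q:=\mathcal N[0,I]$, and let $L$ be the $Q$-density of the uniform mixture of $\mathcal N[\mu,I]$ over $\mathcal M$. If*
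$$Q\{L\ge\lambda\}\ge\max\{2\delta,\ 8\delta/(M\lambda)\}$$
*for some $\lambda>0$, then no level $\eta\ge\eta_0$ is attainable.*

*Proof.* Take $X=I_{MD}$, split the coordinates into $M$ blocks of size $D$, and put $z=(z_0,\dots,z_0)$. Let $T_m\equiv M$. For $i\le M$, let $T_i$ equal $M$ if the $i$th block of its input lies in $A$, and $M-1$ otherwise. These predictions come from the estimators $T_iz/\|z\|_2^2$.

Under $\mathbb P_0$, draw the blocks of $\beta^*$ independently and uniformly from $\mathcal M$. Then $\theta=M$, $e_m[\eta]=0$, and $b_1=\dots=b_M=0$.

Under $\mathbb P_i$, do the same but set the $i$th block to zero. Then $\theta=M-1$, $e_i[\eta]=0$, and $b_l=0$ for $l<i$.

The oracle error thus vanishes in every case. If (3.2) holds, the event $F:=\{\hat\theta\ne M\}$ satisfies $\mathbb P_0(F)\le\delta$ and $\mathbb P_i(F)\ge1-\delta$.

Let $L_i$ be $L$ evaluated at the $i$th block of $y$. It is the density of the law of $y$ under $\mathbb P_0$ with respect to its law under $\mathbb P_i$. With auxiliary independent uniform variables $U_i$ on $[0,1]$, define
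$$E_i:=\{L_i\ge\lambda,\ U_i\le\lambda/L_i\}.$$
Under $\mathbb P_0$, these events are independent and have probability $\omega=\lambda Q\{L\ge\lambda\}$. Moreover,
$$\mathbb P_0(F\cap E_i)=\lambda\,\mathbb P_i(F\cap\{L_i\ge\lambda\})\ge\lambda\big(Q\{L\ge\lambda\}-\delta\big)\ge\omega/2.$$
Lemma A.1 gives $M\omega<8\delta$, which contradicts the assumption. ∎

We apply the lemma to spikes at unknown positions, as in sparse signal detection [11].

### A.5. Proof of Theorem 3.2

Theorem 3.1 gives the lower bound on $\eta^*$. For the upper bound, put $\Lambda:=\log(m/\delta)$ and fix $c\in(0,\varepsilon^2)$. Implicit constants depend only on $\varepsilon$.

**Construction.** Define $x>0$ by $\bar\Phi(x)=4\delta$. Then $x^2\le2\Lambda$. Since $\varepsilon\le1$, we can define $t\ge0$ by
$$x^2+t^2=2\Lambda/\varepsilon^4.$$
With $N:=\lceil1/\bar\Phi(t)\rceil$, we have
$$x^2=2\log(1/\delta)+O(\log\Lambda),\qquad2\log N=t^2+O(\log\Lambda).\tag{A.1}$$
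Put $d:=(1+c)x+1$ and $a:=(1+c)t+1$. Index the coordinates by $0,\dots,N$. Let $\mathcal M$ consist of the $N$ vectors with entry $d$ in coordinate $0$, entry $a$ in one other coordinate, and zeros elsewhere. Take $z_0=(0,1/a,\dots,1/a)$ and
$$A:=\Big\{w:\ w_0\ge d-h,\ \max_{1\le l\le N}w_l\ge a-h\Big\}.$$
The probability of $A$ under $\mathcal N[\mu,\kappa^2I]$ is the same for all $\mu\in\mathcal M$. It is continuous in $h$, tends to zero as $h\to-\infty$, and is at least $\Phi(1/\sqrt2)^2>1/2$ at $h=1$. We choose $h\le1$ such that it equals $1/2$.

**Bound on $\eta_0$.** By independence and a union bound,
$$\eta_0\le N\exp\Big\{-\frac{(1+c)^2(x^2+t^2)}{2\kappa^2}\Big\}.$$
Together with (A.1), this gives
$$\log\frac1{\eta_0}\ge\log\frac1\delta+\Big(\frac{(1+c)^2}{1+\varepsilon^2}-1\Big)\frac\Lambda{\varepsilon^4}-O(\log\Lambda).\tag{A.2}$$

**Bound on the likelihood ratio.** We have
$$L(w)=\exp(dw_0-d^2/2)\cdot\frac1N\sum_{l=1}^N\exp(aw_l-a^2/2).$$
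The event $\{w_0\ge x,\ \max_{l\ge1}w_l\ge t\}$ has $Q$-probability at least $4\delta(1-\exp(-1))\ge2\delta$. On this event,
$$\begin{aligned}2\log L&\ge x^2+t^2-(d-x)^2-(a-t)^2-2\log N\\&\ge2\log(1/\delta)-2c^2\Lambda/\varepsilon^4-O(\sqrt\Lambda).\end{aligned}$$
Since $M\ge m/2$, it follows that $\log(ML)\ge(1-c^2/\varepsilon^4)\Lambda-O(\sqrt\Lambda)$. This exceeds $\log4$ for large $\Lambda$.

Lemma A.2 with $\lambda=4/M$ now shows that $\eta^*\le\eta_0$. As $c\uparrow\varepsilon^2$, the coefficient of $\Lambda$ in (A.2) tends to $1/\varepsilon^2$. ∎

### A.6. Proof of Theorem 3.3

For an integer $K$, put $q:=(1-2^{-1/K})/\rho$. As $K\to\infty$, we have $q\to0$ and $(1-q)^K\to2^{-1/\rho}$. By assumption, we can fix $K$ and $\lambda$ such that $q<1/2$ and
$$8\delta/M<\lambda<(1-q)^K.$$
Define $c$ by $\bar\Phi(c)=q$. For large $N$, put $t:=\sqrt{2\log N}$ and $a:=t-c$.

Split $D=KN$ coordinates into $K$ groups of size $N$. Let $\mathcal M$ consist of the vectors with one entry $a$ in each group and zeros elsewhere. Let all entries of $z_0$ equal $1/(Ka)$.

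Let $A$ be the event that some retained outcome exceeds a threshold $t'$. Its probability is the same for all $\mu\in\mathcal M$, and for $t'=t$ it is at least $1-(1-\rho q)^K=1/2$. By continuity, some $t'\ge t$ makes it exactly $1/2$. Then
$$\eta_0\le KN\bar\Phi(t)\le K/t.$$

The density $L$ is a product of $K$ factors, one per group. Each factor is at least
$$\frac1N\sum_l\exp(aw_l-a^2/2)\,\mathbf 1\{w_l\le t\},$$
where the sum runs over the group. Under $Q$, this variable has mean $\Phi(t-a)=1-q$, and its variance is at most
$$N^{-1}\exp(a^2)\,\bar\Phi(2a-t)\le\exp(-c^2)/(t-2c).$$
Hence, $Q\{L\ge\lambda\}\to1$ and $\eta_0\to0$ as $N\to\infty$. Lemma A.2 excludes every $\eta>0$. ∎

### A.7. Proof of Theorem 4.1

Fix $\varepsilon<\varepsilon_1<\varepsilon_2$, and put $t:=\varepsilon_2\sqrt{2\log(8B)}$ and $\omega:=\bar\Phi(t+1)$. The integer $N$ below is chosen large after all these quantities.

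**Construction.** Take $n=MN$, $X=(I_n,0)$, $\beta^*=(\mu,\theta)$, and let $z$ be the last unit vector. Superscripts $(i)$ denote blocks of $N$ coordinates. For unit vectors $v_1,\dots,v_M\in\mathbb R^N$, let
$$A_i:=\big\{w\in\mathbb R^n:\ \|w^{(i)}-\mu^{(i)}\|_2^2\le(1+\varepsilon_1^2)N,\ \ v_i^\top(w^{(i)}-\mu^{(i)})\ge-h\big\}.$$
The probability $\mathbb P\{\tilde y\in A_i\}$ does not depend on $\mu$ or $v_i$. It is below $1/2$ for $h=0$, and it tends to $\Phi(1/\kappa)>1/2$ as $N\to\infty$ for $h=1$. We choose $h\in[0,1]$ such that it equals $1/2$.

In *problem 0*, let $\theta=1$, $T_m\equiv1$, and $T_i=\mathbf 1_{A_i}$ for $i\le M$. In *problem $i$*, let $\theta=0$ and replace $T_i$ by the zero function. The oracle error is zero in all $M+1$ problems. The scheme must therefore return $\theta$ with probability at least $1-\delta$ in each of them.

**Randomization.** Draw the $v_i$ independently and uniformly from the sphere, and draw $\mu\sim\mathcal N[0,R^2I]$. As $R\to\infty$, the total variation distance between the law of $(y,u)$ and $\mathcal N[0,R^2I]\otimes\mathcal N[0,I]$ tends to zero. We may thus take $y$ and $u$ independent, with $\mu:=y-u$, at the price of replacing $\delta$ by $2\delta$.

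Run the scheme on all problems with the same $y$, $u$, $v_1,\dots,v_M$, and internal randomness. The run on problem $i$ is independent of $(u^{(i)},v_i)$. It coincides with the run on problem 0 unless one of its queries lies in $A_i$.

The events
$$E_i:=\{v_i^\top u^{(i)}<-t-1\}$$
are independent and have probability $\omega$. Each $E_i$ is also independent of $v_i$.

**The queries miss $A_i$.** Condition on $E_i$ and on the run on problem $i$, and write a query as $y+w$.

Suppose first that $\|w^{(i)}\|_2^2\le\varepsilon_2^2N$. Then $y+w\in A_i$ requires $v_i^\top w^{(i)}>t$. The vector $v_i$ is still uniform, and a coordinate of a uniform unit vector exceeds $x\ge0$ with probability at most $\exp(-Nx^2/2)$. The conditional probability is therefore at most $\exp(-t^2/(2\varepsilon_2^2))=1/(8B)$.

Suppose next that $\|w^{(i)}\|_2^2>\varepsilon_2^2N$. Then $y+w\in A_i$ requires $\|u^{(i)}+w^{(i)}\|_2^2\le(1+\varepsilon_1^2)N$. Without conditioning on $E_i$, this squared norm has mean $N+\|w^{(i)}\|_2^2$ and variance $2N+4\|w^{(i)}\|_2^2$. By Chebyshev's inequality, the conditional probability is $O(1/(N\omega))$, uniformly in $w$. This is at most $1/(8B)$ for large $N$.

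**Conclusion.** Given $E_i$, the two runs coincide with probability at least $7/8$. The run on problem $i$ is independent of $E_i$ and returns $0$ with probability at least $1-2\delta$. Hence, the event $F$ that the scheme errs on problem 0 satisfies
$$\mathbb P(F\mid E_i)\ge7/8-2\delta\ge1/2.$$
Lemma A.1 with $\delta'=2\delta$ gives $\bar\Phi(t+1)<32\delta/m$. It follows that $\varepsilon_2^2\log B\ge(1-o(1))\log(m/\delta)$. Letting $\varepsilon_2\downarrow\varepsilon$ completes the proof. ∎

### A.8. Proof of Theorem 5.1

Put $a:=\alpha/2$ and $\mathsf Kf(y):=\mathbb E[f(\tilde y)\mid y]$. We claim that every $f>0$ satisfies
$$\mathbb E\big[(\mathsf Kf(y))^{-a}\big]\cdot\mathbb E\big[f(\tilde y)^a\big]\le1.\tag{A.3}$$
This is a case of reverse hypercontractivity [17, Corollary 1.11]; we give a direct proof.

**One outcome.** Let $\tilde P$ be the law of $\tilde y$, and normalize $\mathbb Ef(\tilde y)=1$. We can write $\mathsf K=\alpha\tilde P+(1-\alpha)\mathsf K'$, where the transition matrix $\mathsf K'$ also maps the law of $y$ to $\tilde P$. With $w(x):=\alpha+(1-\alpha)x$, Jensen's inequality bounds the first factor in (A.3) by $\mathbb E[w(f(\tilde y))^{-a}]$. It suffices to show that
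$$w(x)^{-a}+x^a\le2+a\alpha(x-1)\qquad(x>0),$$
because the two factors then sum to at most $2$.

Equality holds at $x=1$. The left-hand side minus the right-hand side has derivative $a\{x^{a-1}-\alpha-(1-\alpha)w^{-1-a}\}$. Put $s:=(1+a)(1-\alpha)\le1-a$.

For $x\le1$, we have $x^{1-\alpha}\le w\le1$, so that
$$\alpha+(1-\alpha)w^{-1-a}\le w^{-1-a}\le x^{-s}\le x^{a-1}.$$
For $x\ge1$, we have $w\le x$, and the inequality of arithmetic and geometric means gives
$$\alpha+(1-\alpha)w^{-1-a}\ge w^{-s}\ge x^{-s}\ge x^{a-1}.$$
The difference is therefore maximal at $x=1$.

**Several outcomes.** The harmonic mean $\mathcal H[V]:=1/\mathbb E[1/V]$ is monotone and concave on positive variables, and (A.3) reads $\mathcal H[(\mathsf Kf)^a]\ge\mathbb Ef^a$. Write $y=(y_1,y')$ and $F(v,y'):=\mathbb E[f(v,\tilde y')\mid y']$. The one-outcome case, concavity, and induction give, in this order,
$$\mathcal H[(\mathsf Kf)^a]\ge\mathcal H_{y'}\big[\mathbb E_{\tilde y_1}F(\tilde y_1,y')^a\big]\ge\mathbb E_{\tilde y_1}\mathcal H_{y'}\big[F(\tilde y_1,y')^a\big]\ge\mathbb Ef(\tilde y)^a.$$

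**Conclusion.** Let $\mathbb P\{\tilde y\in A\}\ge\gamma$ and $q:=\mathsf K\mathbf 1_A(y)$. Letting $f\downarrow\mathbf 1_A$ in (A.3) gives $\mathbb Eq^{-a}\le1/\gamma$. Since $(1-q)^B\le\exp(-Bq)\le(Bq)^{-a}$, all copies miss $A$ with probability at most $B^{-a}/\gamma$. This bound replaces Lemma 3.1 in Section A.2. ∎

### A.9. Proof of Theorem 5.2

**The refits reveal the spread.** We use the rotation argument of [13]. Let $\phi:=\arccos\kappa^{-2}\in(0,\pi/2)$. Consider chains of unit vectors $v_0,\dots,v_k\in\mathbb R^3$ whose consecutive angles equal $\phi$. These chains form a connected set. The angle between $v_0$ and $v_k$ is at most $\phi$ for a chain that goes back and forth, and it is $k\phi\in[\pi/2,\pi)$ for a chain along a great circle. Hence, some chain has $v_0\perp v_k$.

Let $\Gamma$ be an $n\times3$ standard Gaussian matrix, and put $w_l:=X\beta^*+\sigma\kappa\Gamma v_l$. Each pair $(w_{l-1},w_l)$ has the law of $(y^1,y^2)$, while $w_0$ and $w_k$ are independent. The triangle inequality and a union bound give
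$$\mathbb P\big\{\|\hat\beta[r_i](y^1)-\hat\beta[r_i](y^2)\|\ge s_i/k\big\}\ge1/(2k).$$
The vector $(y,y)$ satisfies the noise condition with $\sqrt2\sigma$, and the pairs $(y^1,y^2),(y^3,y^4),\dots$ are $B/2$ perturbations of it with parameter $\varepsilon/\sqrt2$. By Lemma 3.1, the diameter $D_i$ of the refits of the $i$th estimator is at least $s_i/k$, except with probability $\nu[B/2,\varepsilon/\sqrt2,1/(2k)]$.

**Bound on the error.** Let $j$ attain $\mathcal E:=\mathcal E[\eta]$, and let $i<j$. By Lemma 3.1, some refit of the $i$th estimator is within $e_i[1/2]$ of $\beta^*$, except with probability $\nu[B,\varepsilon,1/2]$. On these two events,
$$\|\tilde\beta_i-\beta^*\|\le D_i+s_i+b_i\le R_i+\mathcal E.$$
Except with probability $B\eta$, all refits of the $j$th estimator are within $\mathcal E$ of $\beta^*$. If all these events occur, then $V_j\le2(k+1)\mathcal E$.

By the definition of $V$, any two indices satisfy $\|\tilde\beta_i-\tilde\beta_l\|\le V_i+V_l$. Therefore,
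$$\|\tilde\beta_{\hat\jmath}-\beta^*\|\le2V_j+\mathcal E\le(4k+5)\,\mathcal E.\qquad∎$$

## Appendix B. Beyond Gaussian Noise

One preliminary perturbation brings independent sub-Gaussian noise under the noise condition. The distributions may be unknown, discrete, and different for different patients. For bounded noise, a similar transport argument appears in [23].

**Lemma B.1 (Sub-Gaussian noise).** *Let $u_1,\dots,u_n$ be independent and centered, with $\mathbb E\exp(u_i^2/s^2)\le2$. Let $g^0\sim\mathcal N[0,I_n]$ be independent of $u$. Then $u+2sg^0$ satisfies the noise condition with $\sigma=5s$. Theorem 3.1 thus applies to $y+2sg^0$.*

*Proof.* Put $v:=u_i/(2s)$. Let $F(t):=\mathbb E\Phi(t-v)$ and $f(t):=\mathbb E\varphi(t-v)$ be the distribution function and the density of $v+g^0_i$. It suffices to show that $F^{-1}\circ\Phi$ is $5/2$-Lipschitz. This means $J(F(t))\le\frac52f(t)$ for all $t$, where $J:=\varphi\circ\Phi^{-1}$. Replacing $v$ by $-v$ if necessary, we assume $t\ge0$.

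The function $J$ is concave, with $J'(\Phi(t))=-t$. Hence,
$$J(F(t))\le\varphi(t)-t\big(F(t)-\Phi(t)\big)=f(t)+\mathbb E\int_{t-v}^t(t-w)\varphi(w)\,dw.$$
If $0\le v\le t/2$, the integral is at most $\int_{t-v}^\infty w\varphi(w)\,dw=\varphi(t-v)$. If $v<0$, it is at most $\varphi(t)v^2/2$. If $v>t/2$, it is at most $\varphi(0)v^2/2\le\varphi(t)v^2\exp(2v^2)/2$. Therefore,
$$J(F(t))\le2f(t)+\tfrac12\varphi(t)\,\mathbb E[v^2\exp(2v^2)].$$
From $\mathbb E\exp(4v^2)\le2$, we obtain $\mathbb E[v^2\exp(2v^2)]\le\exp(-1)$ and $\mathbb Ev^2\le(\log2)/4$. Jensen's inequality gives $f(t)\ge\varphi(t)\exp(-\mathbb Ev^2/2)\ge2^{-1/8}\varphi(t)$. The claim follows. ∎
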